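\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{assump}[1]{\par\medskip\noindent\textbf{Assumption #1.}\itshape\ }{\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}

\title{On the Price of Conditioning in Log-Concave Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret bounds for Thompson sampling with log-concave likelihoods, beginning with those of Mazumdar et al.\ (2020), multiply the classical rate $\log T/\Delta$ by powers of the parameter dimension $d$ and the condition number $\kappa$. We determine how much of this dependence is unavoidable. Under the assumptions made there for exact sampling, an arm with gap $\Delta\le\kappa^{-1/2}$ can cost every algorithm regret of order $\min\{d\sqrt\kappa,\ \kappa^{5/8}\Delta^{-1/4}\}$. We give an algorithm that pays only this, up to logarithms of $\kappa$, on top of a term $\log T/\Delta$ with a universal constant. Thus the dimension can be removed from the regret altogether, and the condition number can be reduced to an additive $\kappa^{5/6+o(1)}$ per arm, but no further. The exponent comes from the nonparametric rate for estimating a log-concave density on the line. We also show that the stronger assumptions used for stochastic gradient Langevin sampling can hold only in dimension one, and that under them the condition number costs nothing.
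\end{abstract}

\section{Introduction}

A parametric model for the rewards of a multi-armed bandit can reveal the mean of an arm much faster than the sample average does. The asymptotic value of such a model is well understood: a suboptimal arm must be pulled about $\log T$ times divided by a Kullback--Leibler divergence \citep{LR,BK}. For Bernoulli rewards and one-parameter exponential families, Thompson sampling attains this limit \citep{AG,KKM}. Less is known about richer models, where the regret incurred before the limit takes effect may be the dominant cost.

\citet{M} introduced a class of such models. Each arm has a $d$-dimensional parameter, its log-likelihood is strongly concave and smooth around the truth with condition number $\kappa$, and its true reward density is strongly log-concave. For Thompson sampling with a scaled posterior and an ideal prior, their bound charges an arm with gap $\Delta$
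\begin{equation}\label{eq:old}
O\left(\frac{d\kappa^3\log T+d^2\kappa^{7/2}}{\Delta}+\Delta\right),
\end{equation}
in the units of Section~\ref{sec:prelims}. They give a similar bound for Langevin samplers under stronger assumptions. Later work has treated batched feedback \citep{KKMM} and underdamped samplers \citep{Z}, and \citet{J} have analyzed fractional posteriors under different conditions. To our knowledge, no lower bound for this class shows that any dependence on $d$ or $\kappa$ is needed. The asymptotic theory cannot supply one, because two parameters whose means differ by $\Delta$ are at divergence at least $\Delta^2/2$. In logistic bandits, the analogous question about a different conditioning constant has a sharp answer \citep{AFC}.

\paragraph{Contributions}
We show that the cost of an ill-conditioned model is governed by
\begin{equation}\label{eq:H}
H(\Delta)=\sqrt\kappa\,\min\left\{d,\ \Big(\frac{\sqrt\kappa}{\Delta}\Big)^{1/4}\right\}.
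\end{equation}
In Section~\ref{sec:lower} we construct real-valued reward families that satisfy the assumptions behind \eqref{eq:old}, with the same definition of $\kappa$. On these families every policy has worst-case regret $\Omega(H(\Delta))$ per arm, for any $\Delta\le\kappa^{-1/2}$. This holds although the policy knows the families, and it applies to Thompson sampling with any prior, scaling and sampler.

In Section~\ref{sec:upper} we give a policy that replaces \eqref{eq:old} by $O(\log T/\Delta+H(\Delta)\log^{5/2}(e\kappa)+\Delta)$, for all gaps. The two results together show that a bound of the form $O(\log T/\Delta+\kappa^b+\Delta)$ is attainable in all dimensions if $b>5/6$, and is unattainable if $b<5/6$. They also determine the minimax regret up to logarithms, from an explicit horizon onward. With $K$ arms, the rate $\sqrt{KT}$ takes over at $T\approx K\min\{\kappa d^2,\kappa^{5/3}\}$.

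In Section~\ref{sec:sgld} we consider the assumptions added for stochastic gradient sampling. They force $d=1$, and they allow regret $O(\log T/\Delta+\Delta)$ with no dependence on $\kappa$.

\section{Preliminaries}\label{sec:prelims}

There are $K$ arms. Arm $a$ returns i.i.d.\ real rewards with density $p_a(x|\theta_a^*)$, where $\{p_a(\cdot|\theta):\theta\in\R^{d_a}\}$ is a known family of positive densities. The mean of $p_a(\cdot|\theta)$ is $\alpha_a\cdot\theta$ for every $\theta$, and $A_a=\|\alpha_a\|>0$. We keep the assumptions of \citet{M}, together with their names.

\begin{assump}{1-Local}
Let $s_a(x)=\nabla_\theta\log p_a(x|\theta_a^*)$. For all $x\in\R$ and $u\in\R^{d_a}$,
\[
\frac{m_a}{2}\|u\|^2\le s_a(x)\cdot u-\log\frac{p_a(x|\theta_a^*+u)}{p_a(x|\theta_a^*)}\le\frac{L_a}{2}\|u\|^2 .
\]
\end{assump}

\begin{assump}{2}
The density $p_a(\cdot|\theta_a^*)$ is $\nu_a$-strongly log-concave, and $s_a$ is $L_a$-Lipschitz in $x$.
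\end{assump}

The condition number is $\kappa_a=\max\{L_a/m_a,L_a/\nu_a\}$. The third assumption of that paper concerns the prior and plays no role here.

The natural unit of reward is $A_a/\sqrt{m_a}$. Dividing both $x$ and $\theta$ by $\sigma>0$ multiplies $m_a,L_a,\nu_a$ by $\sigma^2$ and leaves $A_a$ and $\kappa_a$ unchanged, so this unit can be set to one. We write $\mc E(d,\kappa)$ for the class of instances in which every arm satisfies the two assumptions with
\[
d_a\le d,\qquad \kappa_a\le\kappa,\qquad A_a^2/m_a\le1 .
\]
A policy may use the families, their constants and the horizon $T\ge2$. Only the parameters $\theta_a^*$ are unknown. Let $\bar r_a$ be the mean of arm $a$, let $\Delta_a=\max_{a'}\bar r_{a'}-\bar r_a$, and let $T_a(T)$ count the pulls of arm $a$. The regret is $R(T)=\sum_a\Delta_a\E[T_a(T)]$.

The letters $c$ and $C$ denote positive universal constants that may change from line to line. We set
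\[
\Lambda=\log(e\kappa),\qquad \beta=\sqrt{\kappa\Lambda},\qquad h^2(p,q)=1-\int\sqrt{pq},
\]
and we write $h(\theta,\theta')$ for the Hellinger distance between two members of a family.

\section{Lower Bounds}\label{sec:lower}

We first construct a single arm whose mean is hard to determine, and then use it to bound the regret of any policy.

\subsection{A Family That Hides Its Mean}

Nuisance parameters are known to bias likelihood methods. \citet{An} gives examples in which the profile maximum likelihood estimator fails above a critical dimension, and \citet{Ka} gives sample sizes of order $d^2$ that suffice for posterior normality. We need an obstruction to all estimators. For nonlinear functionals of a Gaussian mean, \citet{N} and \citet{KZ} obtain one by placing smooth bumps on a large separated set; see also \citet{BKW}. We borrow this device. Our difficulty is that the functional must be linear, the observation is a single log-concave variable, and Assumption 1-Local must hold at every outcome.

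\begin{theorem}[Hard family]\label{thm:family}
Let $d\ge1$, $\kappa\ge1$ and $0<\Delta\le\kappa^{-1/2}$, and put $N(\Delta)=\Delta^{-2}+H(\Delta)/\Delta$. There are a family $p(x|\theta)$ of dimension at most $d$ with linear mean, and finite parameter sets $\Theta_+$ and $\Theta_-$, with the following properties.
\begin{enumerate}
\item[(i)] Assumptions 1-Local and 2 hold at every $\theta^*\in\Theta_+\cup\Theta_-$ with the same constants. The condition number is at most $\kappa$, $A^2/m=1$, and $1/\nu\le C\Delta^2N(\Delta)$.
\item[(ii)] The mean is $\Delta$ on $\Theta_+$ and $-\Delta$ on $\Theta_-$.
\item[(iii)] Let $P_\pm^{(n)}$ be the law of $n$ rewards when $\theta^*$ is drawn uniformly from $\Theta_\pm$. Then $\TV(P_+^{(n)},P_-^{(n)})\le1/4$ for all $n\le cN(\Delta)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:family}, and we describe the idea here. A Gaussian log-density remains strongly concave after $k$ ripples of height $\rho$ are added to it, provided $\rho k^2$ is small. The nuisance parameters are the heights of these ripples. We tie the sign of the mean to the sign pattern of the ripples through a random labeling, which takes about $k/\rho^2$ samples to decode.

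Assumption 1-Local requires the mean parameter to carry information of its own. We supply all but a negligible part of that information through an event of probability about $1/\kappa$, on which the score has size $\sqrt\kappa$. Moving the mean by $\Delta$ changes the log-likelihood on this event by $\sqrt\kappa\Delta$. A function of the nuisance parameters with curvature $\kappa$ can cancel this change exactly when $\kappa\rho^2\gtrsim\sqrt\kappa\Delta$. Taking $\rho^2\asymp\Delta/\sqrt\kappa$ and $k\asymp\min\{d,\rho^{-1/2}\}$ gives $k/\rho^2\asymp H(\Delta)/\Delta$.

\begin{remark}
The reward variance in Theorem~\ref{thm:family} is as small as it can be, up to a constant, since the sample average finds the sign of the mean from $O(1/(\nu\Delta^2))$ samples. The lower bound therefore concerns the regime $1/\nu\gg A^2/m$. This is the regime in which one hopes that a likelihood will improve on a policy such as UCB \citep{ACF} that uses only averages.
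\end{remark}

\subsection{Regret of an Arbitrary Policy}

A policy that always pulls arm $1$ has no regret when arm $1$ is optimal. A finite-time bound for given gaps must therefore take the form of an alternative.

\begin{theorem}[Regret lower bound]\label{thm:lower}
Let $K\ge2$ and $\Delta_2,\dots,\Delta_K\in(0,\kappa^{-1/2}]$. There is a finite set of instances in $\mc E(d,\kappa)$, sharing the same families and constants, such that for every policy and every $T$ at least one of the following holds.
\begin{enumerate}
\item[(i)] On an instance with means $(0,-\Delta_2,\dots,-\Delta_K)$,
\[
R(T)\ge c\sum_{a>1}\min\left\{\frac1{\Delta_a}+H(\Delta_a),\ T\Delta_a\right\}.
\]
\item[(ii)] For some $a>1$, on an instance with the same means except that arm $a$ has mean $+\Delta_a$, the regret is linear: $R(T)\ge T\Delta_a/4$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:regret}. The prior quality $B_a=\max_\theta\pi_a(\theta)/\pi_a(\theta_a^*)$ of \citet{M} does not account for this cost. A wide Gaussian prior has $B_a$ close to one on all of these instances simultaneously.

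\section{Matching Upper Bounds}\label{sec:upper}

We now show that $H$ is the entire cost. We construct an upper confidence bound for the mean of one arm, and then use it in an optimistic policy.

\subsection{Confidence Bounds for the Mean}

Fix an arm and drop its index. Rescale $\theta$ alone so that $m=1$. Then $\|\alpha\|\le1$, and Assumption 1-Local holds with constants $1$ and $\kappa$. Call a parameter \emph{admissible} if this assumption holds at it with these constants and its density is log-concave. The set $\Theta$ of admissible parameters is known to the policy and contains $\theta^*$.

The first lemma shows that, because every member of the family integrates to one, no bound on third derivatives is needed to control the bias of a linear correction.

\begin{lemma}\label{lem:local}
Suppose Assumption 1-Local holds at $\theta$ with constants $1$ and $\kappa$. Let $s$ be the score at $\theta$, let $\mc I=\E_\theta[ss^\top]$, and for $u\in\R^d$ let $W=\log(p(X|\theta+u)/p(X|\theta))$. There are universal constants $C_1$ and $c_1$ such that:
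\begin{enumerate}
\item[(a)] $\E_\theta s=0$, $\ I\preceq\mc I\preceq\kappa I$, and $\E_\theta e^{s\cdot u}\le e^{\kappa\|u\|^2/2}$.
\item[(b)] For $t=t(u)=(3+C_1\beta\|u\|+\|u\|^2/2)^{-1}$ we have $\log\E_\theta e^{tW}\le-t\|u\|^2/8$.
\item[(c)] If $\|u\|\le c_1/\beta$, then $\psi=\alpha^\top\mc I^{-1}s$ satisfies
\[
|\E_{\theta+u}\psi-\alpha\cdot u|\le C\beta\,h^2(\theta,\theta+u),\qquad \E_{\theta+u}\psi^2\le4 .
\]
\end{enumerate}
\end{lemma}

The second lemma removes the dimension. A normalized geometric mean of two log-concave densities is log-concave. Hence the likelihood ratio, raised to any power in $(0,1)$, is controlled uniformly over $\Theta$ by the nonparametric results of \citet{KS} and \citet{KGS}.

\begin{lemma}\label{lem:uniform}
Let $X_1,\dots,X_n$ be i.i.d.\ from $p(\cdot|\theta^*)$, with $n\ge n_0$ for a universal $n_0$. Put
\[
\mc L_n(\theta)=\sum_{i=1}^n\log\frac{p(X_i|\theta)}{p(X_i|\theta^*)},\qquad D_n=\min\{d\log(e\kappa n),\,n^{1/5}\}.
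\]
With probability at least $0.98$, every $\theta=\theta^*+u\in\Theta$ satisfies
\[
\mc L_n(\theta)\le-2nh^2(\theta^*,\theta)+CD_n\qquad\text{and}\qquad \mc L_n(\theta)\le-\frac{n\|u\|^2}{16}+CD_n(1+\beta\|u\|).
\]
\end{lemma}

Our confidence bound combines the split likelihood ratio of \citet{WRB} with a one-step correction \citep[see][]{vdV}. It takes a level $\ell\ge5$ and two independent samples of size $n$.

From the first sample, choose $\tilde\theta\in\Theta$ whose log-likelihood is within $1$ of the supremum over $\Theta$. Let $\psi$ be the function of Lemma~\ref{lem:local}(c) at $\tilde\theta$. Let $\bar p$ be the Cauchy density whose location and scale are the mean and standard deviation of $p(\cdot|\tilde\theta)$, and put $q=(1-1/n)\,p(\cdot|\tilde\theta)+\bar p/n$.

From the second sample $X_1,\dots,X_n$, compute the median-of-means estimate $\widehat\psi$ of $\E\psi(X)$ with $\lceil8\ell\rceil$ blocks. For a universal $C_0$, its error is less than $C_0\sqrt{\ell\,\Var(\psi)/n}$ with probability at least $1-e^{-\ell}$ \citep[see][]{LM}. Define
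\[
\mc C=\left\{\theta\in\Theta:\ \sum_{i=1}^n\log\frac{q(X_i)}{p(X_i|\theta)}<\ell,\quad |\widehat\psi-\E_\theta\psi|<C_0\sqrt{\frac{\ell\,\Var_\theta(\psi)}{n}}\right\},\qquad U=\sup_{\theta\in\mc C}\alpha\cdot\theta .
\]
The second constraint is omitted when $n<\lceil8\ell\rceil$.\footnote{All quantities here are continuous in $\theta\in\Theta$. The choice of $\tilde\theta$ and the supremum may therefore be restricted to a countable dense subset of $\Theta$, which ensures measurability.}

\begin{theorem}[Confidence bound]\label{thm:conf}
For $n\ge n_0$ we have $\P(U<\bar r)\le2e^{-\ell}$. With probability at least $0.9$,
\[
U-\bar r\le w(n):=C\sqrt{\frac\ell n}+C\,\frac{\sqrt\kappa\,\Lambda^{3/2}\min\{d\Lambda,\,n^{1/5}\}}{n}.
\]
\end{theorem}

The two lemmas and the theorem are proved in Appendix~\ref{app:conf}. The level $\ell$ appears only in the first term of $w(n)$, so neither $d$ nor $\kappa$ will multiply $\log T$.

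\subsection{Optimal Regret}

Algorithm~\ref{alg} computes these bounds on fresh batches of doubling size. A constant probability of obtaining a short interval is then sufficient.

\begin{algorithm}[h]
\caption{Optimism with shape-constrained confidence bounds}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\ell=2\log T+5$, and set $U_a=+\infty$ and $n_a=n_0$ for every arm.
\WHILE{fewer than $T$ pulls have been made}
\STATE Choose an arm $a$ with the largest $U_a$. Pull it $2n_a$ times, or until round $T$.
\STATE Recompute $U_a$ from this batch as in Theorem~\ref{thm:conf}, and double $n_a$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret upper bound]\label{thm:upper}
On every instance in $\mc E(d,\kappa)$, and for every suboptimal arm $a$, Algorithm~\ref{alg} satisfies
\[
\Delta_a\E[T_a(T)]\le C\left(\frac{\log T}{\Delta_a}+\Lambda^{5/2}H(\Delta_a)+\Delta_a\right).
\]
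\end{theorem}

To compare this with Theorem~\ref{thm:lower}, fix the families and their constants. Consider the smallest worst-case regret that a policy can achieve over those parameters that give an instance in $\mc E(d,\kappa)$ with gaps at most $2$. Let $R^*$ be the supremum of this quantity over the families and constants.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(i)] In every dimension, Algorithm~\ref{alg} has
\[
R(T)\le C\sum_{a:\Delta_a>0}\left(\frac{\log T}{\Delta_a}+\Lambda^4\kappa^{5/6}+\Delta_a\right).
\]
No policy satisfies this for all $d$, $\kappa$ and $T$ with $\Lambda^4\kappa^{5/6}$ replaced by $\kappa^b$, for any $b<5/6$ and any constant $C$.
\item[(ii)] Let $K\ge2$, $T/K\ge\kappa\min\{d,\kappa^{1/4}\}$ and $d_*=\min\{d,(T/K)^{1/5}\}$. Then
\[
c\left(\sqrt{KT}+Kd_*\sqrt\kappa\right)\le R^*\le C\left(\sqrt{KT\log T}+\Lambda^{5/2}Kd_*\sqrt\kappa\right).
\]
\end{enumerate}
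\end{corollary}

Both results are proved in Appendix~\ref{app:regret}. The quantity $d_*$ acts as an effective dimension: after $n$ pulls, a log-concave reward can conceal only about $n^{1/5}$ parameters, however many the model has.

\section{The Assumptions for Stochastic Gradient Sampling}\label{sec:sgld}

For the stochastic gradient Langevin algorithm, \citet{M} strengthen their conditions in two ways. Assumption 1-Uniform requires Assumption 1-Local at every parameter. Assumption 4 requires in addition that $\nabla_\theta\log p_a(x|\theta)$ be Lipschitz in $x$, uniformly in $\theta$. These changes make the statistical problem much easier.

\begin{theorem}\label{thm:one}
An arm that satisfies Assumptions 1-Uniform, 2 and 4 has $d_a=1$. If all arms satisfy them and $A_a^2/m_a\le1$, there is a policy with $R(T)\le\sum_{a:\Delta_a>0}(16\log T/\Delta_a+3\Delta_a)$.
\end{theorem}

The proof is in Appendix~\ref{app:one}. Under these assumptions the maximum likelihood estimate from one reward traces a Lipschitz curve in $\R^{d_a}$. This curve must pass near every point of a ball of radius $R$ within length $O(R)$, which is possible only on the line.

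\section{Conclusions}

We have identified how far the two regret theorems of \citet{M} can be improved by any algorithm. Under the assumptions for exact sampling, the best dimension-free bound consists of $\log T/\Delta$ and an additive $\kappa^{5/6+o(1)}$ per arm. Under the assumptions for stochastic gradient sampling, the model is one-dimensional and the additive term disappears.

Three questions remain open. Our bounds match gap by gap only for $\Delta\le\kappa^{-1/2}$, which is the range that determines the exponent $5/6$. Our hard family is shown to satisfy Assumption 1-Local and not Assumption 1-Uniform, so for the intermediate class given by Assumptions 1-Uniform and 2 we have only the upper bound. Finally, Algorithm~\ref{alg} optimizes over the admissible set and is not claimed to be efficient. We do not know whether a posterior sampler can attain its regret.

\appendix

\section{Notation}

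\begin{center}
\begin{tabular}{|c|l|}
\hline
Symbol & Meaning\\ \hline\hline
$H(\Delta)$, $N(\Delta)$ & the cost \eqref{eq:H}, and $\Delta^{-2}+H(\Delta)/\Delta$\\ \hline
$\Lambda$, $\beta$ & $\log(e\kappa)$ and $\sqrt{\kappa\Lambda}$\\ \hline
$\Theta$ & admissible parameters of an arm\\ \hline
$D_n$ & $\min\{d\log(e\kappa n),n^{1/5}\}$\\ \hline
$\phi$ & standard normal density\\ \hline
$\chi(t)$ & $e^t-1-t$, which is nonnegative\\ \hline
$k$, $\lambda$, $\delta$ & number of ripples, curvature, and signal on the rare event in the hard family\\ \hline
\end{tabular}
\end{center}

\section{Construction of the Hard Family}\label{app:family}

We build a family on $\R^{k+1}$ from numbers $k,\lambda,\delta$ that satisfy
\begin{equation}\label{eq:range}
0<\delta\le\frac1{100},\qquad k_0\le k\le\min\{\lambda^{1/3},\,c_0(\lambda/\delta)^{1/4}\}.
\end{equation}
Here $c_0$ is a small universal constant and $k_0$ is a large one, so $\lambda$ is also large. A further universal constant $\epsilon\in(0,1/10]$ is fixed in the proof of Lemma~\ref{lem:gamma}. Until that point the constants $c$ and $C$ do not depend on $\epsilon$, and $k_0$ is chosen after $\epsilon$. We write $\theta=(\theta_0,\omega)\in\R\times\R^k$, and set $r=5\sqrt\delta\le1/2$ and $\rho=r/\sqrt\lambda$.

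\subsection{An even family}

Fix a smooth $b:\R\to[-1,1]$ supported in $(0,1)$, equal to $1$ on $[\frac18,\frac38]$ and to $-1$ on $[\frac58,\frac78]$. Define $S=(S_0,\dots,S_k)$ by
\[
S_0(x)=\sqrt\lambda\sum_{i:\,4^i\ge\sqrt\lambda}4^i\,b\big(4^{-i}|x|-2\big),\qquad
S_j(x)=\sqrt k\sum_{i\ge0}4^i\,b\big(k(4^{-i}|x|-1)-j+1\big)\quad(j\ge1).
\]
All these summands have disjoint supports. The terms with $i=0$ are the ripples, and their dilated copies will give Assumption 1-Local at distant parameters.

Let $x_1>0$ solve $\phi(x_1)=\epsilon/\sqrt\lambda$. Since $\lambda$ is large, $3\le x_1\le\lambda^{1/3}-1$. The rare event and its statistic are
\[
\mc R=\{x:x_1\le|x|\le x_1+\lambda^{-1/2}\},\qquad y(x)=b\big(\sqrt\lambda(|x|-x_1)\big).
\]
On $\mc R$ we have $S_0=0$ and $\|S\|\le\sqrt k\,\lambda^{1/3}\le\sqrt\lambda$.

By the Gilbert--Varshamov bound there is a set $\mc V\subset\{\pm k^{-1/2}\}^k$ of even size $2J\ge e^{k/8}-1$ whose points are at distance at least $1$ from each other. Give these points signs $\sigma_v\in\{\pm1\}$, which we leave arbitrary until Section~\ref{app:indist}. For $z\in\R^k$ put
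\[
f(z)=\delta\sum_{v\in\mc V}\sigma_v\big(1-4\|z/r-v\|^2\big)_+^3,\qquad g(z)=3\Big(\sqrt{1+\|z\|^2}-\sqrt{1+r^2}\Big).
\]
The bumps of $f$ do not overlap, and they lie in the unit ball. Differentiating gives $\|\nabla f\|\le12\delta/r\le1$ and $\|\nabla^2f\|\le24\delta/r^2\le1$. The function $g$ is convex and $3$-Lipschitz, with $\nabla^2g\preceq3I$ everywhere and $\nabla^2g\succeq I$ on the unit ball. Hence $g+f$ and $g-f$ are convex and $4$-Lipschitz, with Hessians at most $4I$. Define
\begin{align*}
F_x(\theta)&=\theta\cdot S(x)+y(x)\big(\sqrt\lambda\,\theta_0-f(\sqrt\lambda\,\omega)\big)-|y(x)|\,g(\sqrt\lambda\,\omega),\\
p^0(x|\theta)&=\phi(x)\exp\big(F_x(\theta)-\Psi(\theta)\big),
\end{align*}
where $\Psi$ normalizes the density. The function $F_x$ is concave in $\theta$ and even in $x$. It vanishes for $|x|\le1$, and $\|\nabla F_x\|\le\sqrt\lambda(|x|+5)$.

The true parameters are
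\[
\theta^v=(\sigma_v\delta,\ rv)/\sqrt\lambda,\qquad \Theta_\pm=\{\theta^v:\sigma_v=\pm1\}.
\]
Fix $\theta^*=\theta^v$, and write $\P_*$ and $\E_*$ for probability and expectation under $p^0(\cdot|\theta^*)$. Since $f(rv)=\sigma_v\delta$ and $g(rv)=0$, the terms involving $y$ cancel:
\begin{equation}\label{eq:cancel}
F_x(\theta^*)=\theta^*\cdot S(x).
\end{equation}
In absolute value this is at most $|x|$ everywhere, and at most $\rho|x|\le1/2$ for $|x|\le\sqrt\lambda$. Thus $|\Psi(\theta^*)|\le C$ and $c\,\phi(x)e^{-|x|}\le p^0(x|\theta^*)\le C\phi(x)e^{|x|}$. Moreover $p^0(x|\theta^*)\asymp\phi(x)$ for $|x|\le\sqrt\lambda$, so
\begin{equation}\label{eq:rare}
\P_*(\mc R)\le C\epsilon/\lambda,\qquad \P_*(y=1)\ge c\epsilon/\lambda,\qquad \P_*(y=-1)\ge c\epsilon/\lambda .
\end{equation}
Let $a=\E_*\nabla F_X(\theta^*)$. Summing over the scales $i$ gives $\E_*|S_j|\le C/\sqrt k$ for $j\ge1$, and $\E_*|S_0|\le C$. The terms involving $y$ contribute at most $5\sqrt\lambda\,\P_*(\mc R)$ to $\|a\|$. Therefore $\|a\|\le C$.

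We need one more estimate. For $u\in\R^{k+1}$ let $t_0=\sqrt\lambda|u_0|$, and let $t_j=\sqrt k|u_j|$ for $j\ge1$. Then
\begin{equation}\label{eq:plateau}
\int_{\operatorname{supp}S_j\setminus\mc R}e^{u\cdot S(x)}\phi(x)e^{-|x|}\,dx\ \ge\
\begin{cases}(c/k)\,e^{t_j^2/128}&\text{if }j\ge1,\\ c\,e^{t_0^2/128}&\text{if }j=0\text{ and }|u_0|\ge64.\end{cases}
\end{equation}
Indeed, at scale $i$ there is an interval in $[4^i,3\cdot4^i]$ on which $u\cdot S=4^it_j$. Its length is $4^i/(4k)$ if $j\ge1$ and $4^i/4$ if $j=0$, and at least half of it lies outside $\mc R$. On it, $\phi(x)e^{-|x|}\ge c\exp(-8\cdot16^i)$. If $t_j\ge16$, choose $i$ with $t_j/64<4^i\le t_j/16$. Otherwise choose $i=0$. For $j=0$, the condition $|u_0|\ge64$ ensures that the chosen scale is present in $S_0$.

\subsection{Curvature around the true parameters}

Write $u=(u_0,w)$ and $s(x)=\nabla F_x(\theta^*)-a$. Define
\[
Y(x)=F_x(\theta^*+u)-F_x(\theta^*)-a\cdot u,\qquad G_x(u)=s(x)\cdot u-Y(x),\qquad \Gamma(u)=\log\E_*e^{Y}.
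\]
The properties of $g\pm f$ give $0\le G_x(u)\le2\lambda\|w\|^2\,\mathbb I\{x\in\mc R\}$. By the definitions,
\begin{equation}\label{eq:expand}
\Psi(\theta^*+u)=\Psi(\theta^*)+a\cdot u+\Gamma(u),\qquad
\log\frac{p^0(x|\theta^*+u)}{p^0(x|\theta^*)}=s(x)\cdot u-G_x(u)-\Gamma(u).
\end{equation}

\begin{lemma}\label{lem:gamma}
For a suitable universal $\epsilon$, we have $c\|u\|^2\le\Gamma(u)\le C\lambda\|u\|^2$ for all $u$.
\end{lemma}

\begin{proof}
The variable $s(X)\cdot u$ is centered and is bounded by $C\sqrt\lambda\|u\|(1+|X|)$, so it is sub-Gaussian with parameter $C\sqrt\lambda\|u\|$. Since $Y\le s\cdot u$, the upper bound follows.

Outside $\mc R$ we have $Y=u\cdot S-a\cdot u$. Sum \eqref{eq:plateau} over $j\ge1$ and apply Jensen's inequality, using $k^{-1}\sum_{j\ge1}t_j^2=\|w\|^2$. This gives $\E_*e^Y\ge c\exp(\|w\|^2/128-C\|u\|)$. If $|u_0|\ge64$, the case $j=0$ also gives $\E_*e^Y\ge c\exp(u_0^2/128-C\|u\|)$. Hence there is a universal $r_0$ such that $\Gamma(u)\ge c\|u\|^2$ whenever $\|u\|\ge r_0$.

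Now let $\|u\|\le r_0$. Since $\E_*Y=-\E_*G_X(u)$, \eqref{eq:rare} gives
\[
e^{\Gamma(u)}-1=\E_*\chi(Y)-\E_*G_X(u)\ge\E_*\chi(Y)-C\epsilon\|w\|^2 .
\]
On $[-1,1]$ we have $Y=-a\cdot u$. For each $j\ge1$ we have $Y=t_j-a\cdot u$ on a subinterval of $[1,2]$ of probability at least $c/k$. These sets are disjoint from each other and from $\mc R$. All the values just listed are at least $-Cr_0$, and $\chi(t)\ge ct^2$ for $t\ge-Cr_0$. Therefore
\[
\E_*[\chi(Y);\mc R^c]\ge\frac ck\sum_{j=1}^k\Big((a\cdot u)^2+(t_j-a\cdot u)^2\Big)\ge\frac c2\|w\|^2 .
\]
We now fix $\epsilon$ small enough that
\[
e^{\Gamma(u)}-1\ge c\|w\|^2+\E_*[\chi(Y);\mc R].
\]
If $|u_0|\le20\|w\|$, the first term is at least $c\|u\|^2$. Otherwise, on the event $\{y=\operatorname{sign}u_0\}$,
\[
Y\ge\sqrt\lambda|u_0|-4\sqrt\lambda\|w\|-\sqrt\lambda\|w\|-C\|u\|\ge\tfrac12\sqrt\lambda|u_0| .
\]
There $\chi(Y)\ge\lambda u_0^2/8$, so by \eqref{eq:rare} the second term is at least $c\epsilon u_0^2$. In both cases $e^{\Gamma(u)}-1\ge c\|u\|^2$. As $\|u\|\le r_0$, it follows that $\Gamma(u)\ge c\|u\|^2$.
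\end{proof}

In particular, \eqref{eq:expand} shows that $s$ is the score of $p^0$ at $\theta^*$.

\subsection{Making the mean linear}

Every $p^0(\cdot|\theta)$ is even, so we add an odd perturbation. By \eqref{eq:expand} and Lemma~\ref{lem:gamma}, there is a universal $\Psi_0\ge1$ such that $\Gamma(u)\le1$ implies $\Psi(\theta^*+u)\le\Psi_0$. Fix a smooth $\zeta:\R\to[0,1]$ that vanishes up to $\Psi_0$ and equals one from $\Psi_0+1$ on. Fix a smooth odd function $\tau\not\equiv0$, supported in $[-1,1]$, with $x\tau(x)\ge0$. For $A>0$ define
\begin{gather*}
\tau_\theta(x)=\tau(x)+\zeta(\Psi(\theta))\tanh x,\qquad M(\theta)=\int x\,\tau_\theta(x)\,p^0(x|\theta)\,dx,\\
p(x|\theta)=p^0(x|\theta)\left(1+\frac{A\theta_0}{M(\theta)}\,\tau_\theta(x)\right).
\end{gather*}

\begin{lemma}\label{lem:tilt}
There are universal constants $A_0>0$ and $m\in(0,1/2]$ with the following property. For $A\le A_0$, each $p(\cdot|\theta)$ is a positive density with mean $A\theta_0$, and Assumptions 1-Local and 2 hold at every $\theta^v$ with constants $m$, $\nu=1/2$ and $L=C\lambda$.
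\end{lemma}

\begin{proof}
We first show that $M(\theta)\ge c(1+|\theta_0|)$. On $[-1,1]$ we have $p^0=\phi e^{-\Psi}$. If $\Psi(\theta)\le\Psi_0+1$, the term $\tau$ gives $M\ge c$. Otherwise $[-1,1]$ has probability at most $e^{-2}$, and the term $\tanh$ gives $M\ge c$.

Suppose that $|\theta_0|\ge64$. Let $t=\max_jt_j\ge64\sqrt\lambda$, where the $t_j$ are computed for $u=\theta$. Then \eqref{eq:plateau} gives $\Psi(\theta)\ge t^2/128-\log(Ck)\ge t^2/200$, so $\zeta(\Psi(\theta))=1$. Also $F_x(\theta)\le t|x|+t+2$. Thus $\{|x|\le t/400\}$ has probability at most $1/2$ under $p^0(\cdot|\theta)$, and $M(\theta)\ge ct\ge c|\theta_0|$.

It follows that $\eta_x(\theta)=\log(p(x|\theta)/p^0(x|\theta))$ is well defined for small $A$, with $|\eta_x(\theta)|\le CA$. By parity, $p(\cdot|\theta)$ integrates to one and has mean $A\theta_0$.

When $\Gamma(u)\le1$ we have $\|u\|\le C$, and \eqref{eq:expand} gives
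\begin{equation}\label{eq:eta}
\eta_x(\theta^*+u)=\log\Big(1+Ac_*\tau(x)(\theta_0^*+u_0)\,e^{a\cdot u+\Gamma(u)}\Big),\qquad c_*=\frac{e^{\Psi(\theta^*)}}{\int x\tau\phi}\le C .
\end{equation}
Expand this in the three bounded variables $u_0$, $a\cdot u$ and $\Gamma(u)$, and use $\|u\|^2\le C\Gamma(u)$. We obtain $\|\nabla\eta_x(\theta^*)\|\le CA$ and
\[
|\eta_x(\theta^*+u)-\eta_x(\theta^*)-\nabla\eta_x(\theta^*)\cdot u|\le CA\,\Gamma(u).
\]
The same inequality holds when $\Gamma(u)>1$, because its left side is at most $CA(1+\|u\|)$. For small $A_0$, the middle expression in Assumption 1-Local therefore lies between $\Gamma(u)/2$ and $G_x(u)+2\Gamma(u)$. Lemma~\ref{lem:gamma} now gives that assumption.

For Assumption 2, the disjointness of supports and \eqref{eq:cancel} give
\[
|\partial_x^2F_x(\theta^*)|\le\|b''\|_\infty\max\{\rho k^2,\ \delta/\sqrt\lambda\}\le1/4,
\]
where we used $\rho k^2\le5c_0^2$. By \eqref{eq:eta}, $|\partial_x^2\eta_x(\theta^*)|\le CA\le1/4$. So $p(\cdot|\theta^*)$ is $\frac12$-strongly log-concave. The contributions to the Lipschitz constant of the score are $Ck^{3/2}$ from $S_1,\dots,S_k$, $C\sqrt\lambda$ from $S_0$, $C\lambda$ from the terms involving $y$, and $CA$ from $\eta$. Their sum is at most $C\lambda$.
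\end{proof}

\subsection{Indistinguishability}\label{app:indist}

\begin{lemma}\label{lem:indist}
Let $A=c/\sqrt{1+k\delta}$ with $c$ small. The signs $\sigma_v$ can be chosen so that $\TV(P_+^{(n)},P_-^{(n)})\le1/4$ for all $n\le ck\lambda/\delta$.
\end{lemma}

\begin{proof}
It suffices to treat the largest such $n$. Let $V_v(x)=\rho\sum_{j\ge1}v_jS_j(x)$, and let $q_v$ be the density proportional to $\phi e^{V_v}$. This density does not depend on the signs. We first compare it with $p(\cdot|\theta^v)$.

By \eqref{eq:eta}, $h^2(p(\cdot|\theta^v),p^0(\cdot|\theta^v))\le CA^2\delta^2/\lambda$. The $n$-fold products are therefore within total variation $CA\sqrt{k\delta}\le1/40$. By \eqref{eq:cancel}, the exponents of $p^0(\cdot|\theta^v)$ and $q_v$ differ, before normalization, only by the term $\theta^v_0S_0(x)$. This term vanishes for $|x|\le\sqrt\lambda$ and is bounded by $\delta|x|$. Hence $\TV(p^0(\cdot|\theta^v),q_v)\le C\delta e^{-\lambda/4}$, and the $n$-fold products are within $Ck\lambda e^{-\lambda/4}\le1/40$.

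Next, $|V_v(x)|\le\rho|x|$ implies
\[
\int\frac{q_v^2}{\phi}=1+\frac{\Var_\phi(e^{V_v})}{(\E_\phi e^{V_v})^2}\le1+C\rho^2 .
\]
Let $Z_v=q_v^{\otimes n}/\phi^{\otimes n}$. Since $\rho^2=25\delta/\lambda$, we have $\|Z_v\|^2\le e^{Cn\rho^2}\le e^{k/16}$ in $L^2(\phi^{\otimes n})$. Split $\mc V$ into $J$ pairs. Give the two points of each pair opposite signs, using an independent fair coin for each pair. Then
\[
\E_\sigma\Big\|\frac1J\sum_{v\in\mc V}\sigma_vZ_v\Big\|^2=\frac1{J^2}\sum_{\text{pairs }\{v,v'\}}\|Z_v-Z_{v'}\|^2\le\frac{2e^{k/16}}{J}\le\frac1{100}
\]
for $k\ge k_0$. So for some choice of signs, the two uniform mixtures of the $q_v^{\otimes n}$ are within total variation $1/20$. Adding the approximation errors for both mixtures gives $1/20+4/40\le1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
Put $\xi=\sqrt\kappa\Delta\le1$ and $k_*=\min\{d,(\kappa/\xi)^{1/4}\}$, so that $\Delta^2N(\Delta)=1+\xi k_*$. Let $C_2$ be a large universal constant, chosen last.

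If $\xi k_*\le C_2$, use the family $\mc N(\theta,1)$ with $\Theta_\pm=\{\pm\Delta\}$. It has $m=L=\nu=A=1$, and its total variation after $n$ samples is at most $\sqrt n\Delta$.

Otherwise $k_*>C_2$ and $1/\xi<k_*$. Thus $k_*^4\le\kappa/\xi\le\kappa k_*$, which gives $k_*\le\kappa^{1/3}$. With $m$ as in Lemma~\ref{lem:tilt}, set
\[
\lambda=c_2\kappa,\qquad \delta=\Delta\sqrt{\lambda/m}=\xi\sqrt{c_2/m},\qquad k=\lfloor c_3k_*\rfloor .
\]
Choose $c_2$ so that $\delta\le1/100$ and the condition number $C\lambda/m$ is at most $\kappa$. Then choose $c_3\le1/2$ so that the upper bounds on $k$ in \eqref{eq:range} hold. Finally choose $C_2$ so that $k\ge k_0$. Note that $k+1\le d$.

Apply Lemmas~\ref{lem:tilt} and~\ref{lem:indist}, and divide both $x$ and $\theta$ by $A/\sqrt m$. This preserves the condition number and makes the unit of reward equal to one. The means become $\pm\delta\sqrt{m/\lambda}=\pm\Delta$. The new value of $1/\nu$ is $2m/A^2\le C(1+\xi k_*)$. Lastly, $k\lambda/\delta\ge ck_*\kappa/\xi\ge cN(\Delta)$.
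\end{proof}

\section{Proofs for the Confidence Bounds}\label{app:conf}

We use two published facts about a log-concave density $p$ on $\R$ with mean $\mu$ and standard deviation $\varsigma$. The first is the envelope bound \citep{KS}
\begin{equation}\label{eq:envelope}
p(x)\le C\varsigma^{-1}e^{-c|x-\mu|/\varsigma}.
\end{equation}
The second is the risk bound for the log-concave maximum likelihood estimator, in its likelihood ratio form \citep{KS,KGS}. If $X_1,\dots,X_n$ are i.i.d.\ from $p$ and $n\ge2$, then
\begin{equation}\label{eq:lc}
\E\,\sup_{p'}\sum_{i=1}^n\log\frac{p'(X_i)}{p(X_i)}\le Cn^{1/5},
\end{equation}
where the supremum is over all upper semicontinuous log-concave densities.

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Expectations and $L^p$ norms are taken under $\theta$ unless marked otherwise. Write $Z=s\cdot u$ and $W=Z-Q$, where $\|u\|^2/2\le Q\le\kappa\|u\|^2/2$.

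(a) Since $\E e^W=1$, we have $e^{\|u\|^2/2}\le\E e^Z\le e^{\kappa\|u\|^2/2}$. Expanding at $u=0$ gives the other claims. For every vector $v$ and every $\gamma>0$ it follows that
\begin{equation}\label{eq:tail}
\P(|s\cdot v|>\gamma\beta\|v\|)\le2(e\kappa)^{-\gamma^2/2},\qquad \|s\cdot v\|_{L^p}\le C\sqrt{p\kappa}\,\|v\| .
\end{equation}

(b) By \eqref{eq:tail} and the Cauchy--Schwarz inequality, we can choose $C_1$ so that $\E[Z^2;|Z|>C_1\beta\|u\|]\le\|u\|^2/4$. Put $B=1+C_1\beta\|u\|+\|u\|^2/2$, so that $t=1/(2+B)$, and let $\bar W=\max\{W,-B\}$. Then
\[
\bar W\le Z-\tfrac12\|u\|^2+\big(-Z-1-C_1\beta\|u\|\big)_+ .
\]
The last term is at most $Z^2\,\mathbb I\{|Z|>C_1\beta\|u\|\}$, so $\E\bar W\le-\|u\|^2/4$. Since $\E e^{\bar W}\ge1$, we get $\E\chi(\bar W)\ge\|u\|^2/4$.

The function $\Phi(v)=t\chi(v)-\chi(tv)$ is decreasing on $v\le0$, and $\E\Phi(W)=1-\E e^{tW}$. For $v\ge0$ we have $\chi(tv)\le t^2\chi(v)$. For $-B\le v<0$ we have $\chi(tv)\le t^2v^2/2$ and $\chi(v)\ge v^2/(2+|v|)\ge tv^2$. So $\Phi(v)\ge t\chi(v)/2$ for all $v\ge-B$. Therefore
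\[
1-\E e^{tW}\ge\E\Phi(\bar W)\ge t\|u\|^2/8 .
\]

(c) Let $\mc B=\{|Z|>1\}\cup\{|\psi|>\beta/c_1\}$. As $\|\mc I^{-1}\alpha\|\le1$, \eqref{eq:tail} gives $\P(\mc B)\le4(e\kappa)^{-1/(2c_1^2)}$. We have $\sqrt\kappa\|u\|\le1$ and $\chi(W)\le W^2e^{|W|}$. H\"older's inequality then gives
\[
\|\chi(W)+Q\|_{L^4}\le C\kappa\|u\|^2,\qquad \|\psi\|_{L^4}\le C\sqrt\kappa,\qquad \|\psi^2e^W\|_{L^2}\le C\kappa .
\]
Hence, for a small universal $c_1$,
\begin{equation}\label{eq:bad}
\E\big[(1+|\psi|)(\chi(W)+Q);\mc B\big]\le\|u\|^2/4,\qquad \E[\psi^2e^W;\mc B]\le1 .
\end{equation}
Let $\mathsf K=\E Q=\E\chi(W)$, and note that $\mathsf K\ge\|u\|^2/2$. Outside $\mc B$ we have $|W|\le2$, so $\chi(W)\le C(e^{W/2}-1)^2$ there. With \eqref{eq:bad} this gives $\mathsf K\le Ch^2(\theta,\theta+u)+\mathsf K/2$, and thus $\mathsf K\le Ch^2(\theta,\theta+u)$.

Since $\E\psi=0$ and $\E[\psi Z]=\alpha\cdot u$,
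\[
|\E_{\theta+u}\psi-\alpha\cdot u|=\big|\E[\psi\,(\chi(W)-Q)]\big|\le\frac{2\beta}{c_1}\mathsf K+\frac{\|u\|^2}4\le C\beta\,h^2(\theta,\theta+u).
\]
Finally, $\E\psi^2=\alpha^\top\mc I^{-1}\alpha\le1$ and $W\le1$ outside $\mc B$. So $\E_{\theta+u}\psi^2=\E[\psi^2e^W]\le e+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
Let $z_t(\theta)=\int p(\cdot|\theta)^t\,p(\cdot|\theta^*)^{1-t}$. Suppose that at a given $\theta$,
\begin{equation}\label{eq:power}
t\mc L_n(\theta)-n\log z_t(\theta)\le CD_n\qquad\text{for }t=1/2\text{ and }t=t(u).
\end{equation}
Since $z_{1/2}=1-h^2$, the first claim holds at $\theta$. Lemma~\ref{lem:local}(b) gives
\[
\mc L_n(\theta)\le-n\|u\|^2/8+CD_n\big(3+C_1\beta\|u\|+\|u\|^2/2\big).
\]
This implies the second claim when $n\ge n_0$, because $D_n\le n^{1/5}$.

\emph{Case $D_n=n^{1/5}$.} For $\theta\in\Theta$, the density $p'=p(\cdot|\theta)^tp(\cdot|\theta^*)^{1-t}/z_t(\theta)$ is log-concave. The left side of \eqref{eq:power} equals $\sum_i\log(p'(X_i)/p(X_i|\theta^*))$. The supremum in \eqref{eq:lc} is nonnegative, so Markov's inequality gives \eqref{eq:power} for all $\theta\in\Theta$ at once, with probability at least $0.98$.

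\emph{Case $D_n=d\log(e\kappa n)$.} Here $d\le n$. Let $R=100\sqrt{\kappa d}$, and let $s$ be the score at $\theta^*$. By Lemma~\ref{lem:local}(a), $\sum_i\|s(X_i)\|\le nR$ with probability at least $0.99$. On this event, $\|u\|\ge4R$ implies
\[
\mc L_n(\theta)\le nR\|u\|-n\|u\|^2/2\le-n\|u\|^2/4,
\]
which gives both claims for such $\theta$.

Cover $\Theta\cap\{\|u\|\le4R\}$ by an $\varepsilon$-net of its own points, where $\varepsilon=1/(n\kappa R)$. The net has at most $(1+8R/\varepsilon)^d\le e^{CD_n}$ points. The exponential of the left side of \eqref{eq:power} has mean one. So \eqref{eq:power}, and with it both claims, hold on the whole net with probability at least $0.99$.

Let $\theta'=\theta^*+u'$ be a net point, with score $s'$. Fix $x$ and put $l(v)=\log(p(x|\theta^*+v)/p(x|\theta^*))-s(x)\cdot v$. Assumption 1-Local at $\theta^*$ and at $\theta'$ gives
\[
-\kappa\|v\|^2/2\le l(v)\le0,\qquad l(u'+v)\le l(u')+(s'(x)-s(x))\cdot v .
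\]
Taking $v$ of length $\|u'\|$ in the direction of $s(x)-s'(x)$ yields $\|s'(x)-s(x)\|\le2\kappa\|u'\|\le8\kappa R$. Thus $\|\theta-\theta'\|\le\varepsilon$ implies
\[
\mc L_n(\theta)\le\mc L_n(\theta')+\varepsilon\sum_i\|s'(X_i)\|\le\mc L_n(\theta')+9 .
\]
Also $h^2(\theta',\theta)\le\KL(p(\cdot|\theta')\,\|\,p(\cdot|\theta))/2\le\kappa\varepsilon^2/4$. So each of $nh^2(\theta^*,\theta)$, $n\|u\|^2$ and $\beta\|u\|$ changes by at most a constant between $\theta'$ and $\theta$. Both claims therefore extend to $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conf}]
Write $p_*=p(\cdot|\theta^*)$. Given the first sample, $\prod_iq(X_i)/p_*(X_i)$ has mean one. So $\theta^*$ violates each of the two constraints with probability at most $e^{-\ell}$, which proves the first claim.

Suppose the event of Lemma~\ref{lem:uniform} holds for the first sample. Since $\mc L_n(\tilde\theta)\ge-1$ for that sample,
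\begin{equation}\label{eq:pilot}
h^2(\theta^*,\tilde\theta)\le CD_n/n\le1/2,\qquad \|\tilde\theta-\theta^*\|\le C\big(\sqrt{D_n/n}+\beta D_n/n\big),
\end{equation}
after enlarging $n_0$. Let $\mu$ and $\mu'$ be the means of $p_*$ and $p(\cdot|\tilde\theta)$, and let $\varsigma_-\le\varsigma_+$ be their standard deviations in increasing order. By \eqref{eq:envelope},
\[
\frac12\le\int\sqrt{p_*\,p(\cdot|\tilde\theta)}\le C\sqrt{\varsigma_-/\varsigma_+}\;e^{-c|\mu-\mu'|/\varsigma_+}.
\]
Thus $\varsigma_+\le C\varsigma_-$ and $|\mu-\mu'|\le C\varsigma_+$. Applying \eqref{eq:envelope} again gives $p_*\le C\bar p\le Cnq$.

We have $h^2(p(\cdot|\tilde\theta),q)\le1/n$, and $v\log v-v+1\le C(\sqrt v-1)^2\log n$ for $0\le v\le Cn$. Therefore
\[
n\,\KL(p_*\|q)\le Cn\,h^2(p_*,q)\log n\le C\bar D,\qquad\text{where }\bar D=D_n\log n .
\]
For the second sample put $\Sigma=\sum_i\log(p_*(X_i)/q(X_i))$. Its negative part has mean at most $\E e^{-\Sigma}=1$. So $\E\Sigma_+\le C\bar D$, and $\Sigma\le C\bar D$ with probability at least $0.99$.

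Assume also that the event of Lemma~\ref{lem:uniform} holds for the second sample and that $\theta^*\in\mc C$. All four events hold together with probability at least $0.9$. Every $\theta\in\mc C$ then has $\mc L_n(\theta)\ge-\ell-C\bar D$, and hence
\begin{equation}\label{eq:set}
h^2(\theta^*,\theta)\le C\,\frac{\ell+\bar D}n,\qquad \|\theta-\theta^*\|\le C\left(\sqrt{\frac{\ell+\bar D}n}+\frac{\beta\bar D}n\right).
\end{equation}
We claim that every $\theta\in\mc C$ satisfies
\begin{equation}\label{eq:width}
|\alpha\cdot(\theta-\theta^*)|\le C\big(\sqrt{\ell/n}+\beta\bar D/n\big).
\end{equation}
Let $c_4$ be a small universal constant. If $\ell\ge\bar D$ or $\beta^2\bar D/n\ge c_4$, the claim follows from the second bound in \eqref{eq:set}.

Otherwise $n\ge\lceil8\ell\rceil$. By \eqref{eq:pilot} and \eqref{eq:set}, both $\theta$ and $\theta^*$ lie within distance $c_1/\beta$ of $\tilde\theta$, and within squared Hellinger distance $C\bar D/n$ of it. Lemma~\ref{lem:local}(c), applied at $\tilde\theta$, gives
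\[
|\alpha\cdot(\theta-\theta^*)|\le|\E_\theta\psi-\E_{\theta^*}\psi|+C\beta\bar D/n .
\]
Both parameters satisfy the second constraint of $\mc C$, with variances at most $4$. So $|\E_\theta\psi-\E_{\theta^*}\psi|\le4C_0\sqrt{\ell/n}$, and \eqref{eq:width} follows.

If $n\le(e\kappa)^2$, then $\beta\bar D\le C\sqrt\kappa\,\Lambda^{3/2}\min\{d\Lambda,n^{1/5}\}$. If $n>(e\kappa)^2$, then $\beta\bar D\le n^{1/4+1/5}\log^{3/2}n\le C\sqrt n$. In both cases \eqref{eq:width} gives $U-\bar r\le w(n)$.
\end{proof}

\section{Regret Proofs}\label{app:regret}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let arm $1$ have family $\mc N(\theta,1)$ with $\theta_1^*=0$. Give each arm $a>1$ the family of Theorem~\ref{thm:family} for the gap $\Delta_a$. Under $\P$, draw the parameter of each such arm independently and uniformly from its set $\Theta_-$. Define $\P_a$ in the same way, except that arm $a$ uses $\Theta_+$.

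Let $n_a=\min\{cN(\Delta_a),T/2\}$ and $E_a=\{T_a(T)\le n_a\}$. The event $E_a$ is determined by the first $\lfloor n_a\rfloor$ rewards of arm $a$, the reward sequences of the other arms, and the randomness of the policy. The last two are independent of the first and have the same law under $\P$ and $\P_a$. Theorem~\ref{thm:family} therefore gives $|\P(E_a)-\P_a(E_a)|\le1/4$.

Suppose $\P_a(E_a)\ge1/2$ for some $a$. On $E_a$ at least $T/2$ pulls go to other arms, and under $\P_a$ each costs at least $\Delta_a$. The average regret under $\P_a$ is then at least $T\Delta_a/4$, so (ii) holds. Otherwise $\P(E_a^c)\ge1/4$ for every $a$. The average regret under $\P$ is then at least $\frac14\sum_{a>1}\Delta_an_a$, so (i) holds.
\end{proof}

\subsection{Upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let arm $1$ be optimal. For every arm and every $j\ge0$, draw an independent batch of size $2n_02^j$ in advance. By Theorem~\ref{thm:conf}, the first $T$ batches of arm $1$ all give bounds at least $\bar r_1$, except with probability $2Te^{-\ell}\le1/T$. The exceptional event contributes at most $1$ to $\E[T_a(T)]$. Outside it, arm $a$ is never chosen again after a batch whose bound is below $\bar r_1$.

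The function $w$ is decreasing. Let $j_a$ be the least $j$ with $w(n_02^j)<\Delta_a$, and let $J_a$ be the first $j\ge j_a$ whose batch gives a bound below $\bar r_1$. Theorem~\ref{thm:conf} and independence give $\P(J_a\ge j_a+i)\le10^{-i}$. Hence
\[
\E[T_a(T)]\le1+\E[4n_02^{J_a}]\le Cn_02^{j_a}.
\]
Now $H(\Delta)/\Delta=\min\{d\sqrt\kappa/\Delta,(\sqrt\kappa/\Delta)^{5/4}\}$. So $w(n)<\Delta_a$ as soon as $n\ge C(\ell/\Delta_a^2+\Lambda^{5/2}H(\Delta_a)/\Delta_a)$. This bounds $n_02^{j_a}$ and proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(i) Young's inequality gives $\Lambda^{5/2}\kappa^{5/8}\Delta^{-1/4}\le\Delta^{-1}+\Lambda^{10/3}\kappa^{5/6}$, and the upper bound follows from Theorem~\ref{thm:upper}.

Given $b<5/6$, choose $\eta\in(0,1/3]$ with $5/6-\eta/4>b$. Take $K=2$, $d\ge\kappa^{1/3}$ and $\Delta=\kappa^{-5/6+\eta}$, so that $H(\Delta)=\kappa^{5/6-\eta/4}$. Let $T=\lceil H(\Delta)/\Delta\rceil$. Under either alternative of Theorem~\ref{thm:lower}, some instance with gap $\Delta$ has regret at least $c\kappa^{5/6-\eta/4}$. The proposed bound is $O(\kappa^{5/6-\eta}\log\kappa+\kappa^b)$, which is smaller for large $\kappa$.

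(ii) Put $n=T/K$ and $\Delta=\max\{n^{-1/2},\sqrt\kappa\,d_*/n\}$. The condition on $T$ gives $n\ge\kappa d_*$, so $\Delta\le\kappa^{-1/2}$. If $\Delta=n^{-1/2}$, then $1/\Delta=n\Delta$. Otherwise $\sqrt\kappa/\Delta=n/d_*\ge n^{4/5}$, and so $H(\Delta)\ge\sqrt\kappa\,d_*=n\Delta$. Theorem~\ref{thm:lower}, with all gaps equal to $\Delta$, now gives $R^*\ge cT\Delta$. This is the lower bound.

For the upper bound, let $\Delta_0=\max\{\sqrt{\log T/n},\sqrt\kappa\,d_*/n\}$. Arms with gap at most $\Delta_0$ contribute at most $T\Delta_0$ in total. Every other arm has $H(\Delta_a)\le\sqrt\kappa\,d_*$. This is immediate if $d_*=d$, and otherwise it follows from $\sqrt\kappa/\Delta_a\le n^{4/5}$. Summing Theorem~\ref{thm:upper} over these arms completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

Rescale $\theta$ so that $m=1$. Let $L'$ be the Lipschitz constant of the score in $x$, and let $\widehat\theta(x)$ maximize $p(x|\cdot)$. Strong concavity gives
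\[
\|\widehat\theta(x)-\theta\|\le\|\nabla_\theta\log p(x|\theta)\|\qquad\text{for all }x\text{ and }\theta .
\]
Taking $\theta=\widehat\theta(x')$, where the score of $x'$ vanishes, shows that $\widehat\theta$ is $L'$-Lipschitz. Lemma~\ref{lem:local}(a) now applies at every $\theta$. It gives
\[
\E_\theta\|\widehat\theta(X)-\theta\|^2\le\kappa d,\qquad \KL\big(p(\cdot|\theta)\,\|\,p(\cdot|\theta^*)\big)\le\frac\kappa2\|\theta-\theta^*\|^2 .
\]
Assumption 2 makes $\E_{\theta^*}e^{\nu X^2/4}$ finite. By the Donsker--Varadhan inequality,
\[
\frac\nu4\,\E_\theta X^2\le\frac\kappa2\|\theta-\theta^*\|^2+\log\E_{\theta^*}e^{\nu X^2/4}.
\]
Apply Markov's inequality to both second moments. It yields a constant $C'$, depending on the model, with the following property. For every $R\ge1$ and every $\theta$ with $\|\theta-\theta^*\|\le R$, some $x\in[-C'R,C'R]$ has $\|\widehat\theta(x)-\theta\|\le2\sqrt{\kappa d}$. The ball of radius $R$ is thus covered by the $O(R)$ balls of radius $2\sqrt{\kappa d}+L'$ centered at the points $\widehat\theta(i)$, for integers $|i|\le C'R$. Comparing volumes as $R\to\infty$ gives $d=1$.

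Now let $\widehat\theta_n$ be the maximum likelihood estimate from $n$ rewards, and let $u>0$. If $\widehat\theta_n\ge\theta^*+u$, then $\mc L_n'(\theta^*+u)\ge0$. Since $\mc L_n$ is $n$-strongly concave and $\mc L_n(\theta^*)=0$, this implies $\mc L_n(\theta^*+u)\ge nu^2/2$. The variable $e^{\mc L_n(\theta^*+u)}$ has mean one, so
\[
\P(\widehat\theta_n\ge\theta^*+u)\le e^{-nu^2/2}.
\]
The same bound holds for the lower tail.

The rest is the usual argument for UCB \citep{ACF}. Pull each arm once. Afterwards, pull an arm with the largest index $\alpha_a\widehat\theta_{a,n}+2\sqrt{\log T/n}$, where $n$ is its current number of pulls. Fix a suboptimal arm $a$, and recall that $|\alpha_{a'}|\le1$ for every arm $a'$. With probability at least $1-2/T$, for all $n\le T$, the index of the optimal arm is at least its mean and the index of arm $a$ is at most $\bar r_a+4\sqrt{\log T/n}$. On this event $T_a(T)\le1+16\log T/\Delta_a^2$. Hence $\E[T_a(T)]\le3+16\log T/\Delta_a^2$. \qed

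\end{document}
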